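# A sharp threshold for chance to overwhelm determinism in multi-matrix models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $d$ Hamiltonians at once, each a deterministic term plus an independent Gaussian term of strength $\sigma$. At infinite $N$ they become $y_j=x_j+\sigma s_j$, where $x$ is a bounded self-adjoint tuple in a tracial von Neumann algebra and $s$ is a semicircular family free from $x$. We prove that if
$$\sigma>\Big\|\sum x_j^2\Big\|^{1/2}+\tau\Big(\sum x_j^2\Big)^{1/2},$$
then $y$ and $s$ generate isomorphic C\*-algebras. The condition does not involve $d$, and it is optimal among conditions linear in these two norms. Above this threshold no self-adjoint polynomial in $y$ has a spectral gap, and $y$ has matrix models even if $x$ has none.

---

More than fifty years ago, Pastur [1] found the density of levels of
$$H=H_0+\sigma\varphi, \tag{1}$$
with $H_0$ fixed and $\varphi$ Gaussian. Zee [2] derived this result from a law of addition, the diagrammatic form of Voiculescu's free convolution [3]. He ended with the example of two levels broadened by disorder. Biane [4] then described how such levels merge as $\sigma$ grows. Once the last gap has closed, the limiting $H$ is an invertible continuous function of a semicircular variable. In this sense chance has erased determinism.

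Much less is known for several Hamiltonians of the form (1) whose deterministic terms do not commute. The law of addition treats each linear combination separately. It does not tell us whether one value of $\sigma$ closes the gaps of all polynomials, or what algebra the Hamiltonians generate. Guionnet and Shlyakhtenko [5] constructed an invertible change of variables to a semicircular family when the potential is close to quadratic in an analytic norm. Their work was extended to classes of convex or nearly Gaussian potentials [6,7], and to expansions in $1/N$ [8]. All these results start from a potential, and for determinism plus chance no potential is given.

In this paper we treat an arbitrary deterministic term, assuming no convexity. Let $x_1,\dots,x_d$, with $d<\infty$, be self-adjoint elements of a von Neumann algebra with a faithful normal tracial state $\tau$. Let $s_1,\dots,s_d$ be a standard semicircular family free from them. Put
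$$y_j=x_j+\sigma s_j,\qquad L=\Big\|\sum x_j^2\Big\|^{1/2},\qquad \ell=\tau\Big(\sum x_j^2\Big)^{1/2}\le L. \tag{2}$$
All generated algebras are unital.

**Theorem.** *If $\sigma>L+\ell$, and in particular if $\sigma>2L$, there is a trace-preserving isomorphism $C^*(y_1,\dots,y_d)\cong C^*(s_1,\dots,s_d)$.*

*Conversely, fix $d$ and suppose that a condition $\sigma>aL+b\ell$ implies this conclusion for every $x$. Then $a\ge1$ and $a+b\ge2$, so that $aL+b\ell\ge L+\ell$.*

**Corollary.** *(a) Let $\sigma>L+\ell$. Then $y$ generates the von Neumann algebra of the free group on $d$ generators, and every self-adjoint polynomial in $y$ has connected spectrum. Moreover, some sequence of tuples of Hermitian matrices converges to $y$ in the trace and the norm of every polynomial.*

*(b) Let $H_j=H_{0j}+\sigma\varphi_j$ be $N\times N$, with $H_{0j}$ deterministic Hermitian and $\varphi_j$ independent GUE matrices with entries of variance $1/N$. Suppose that the joint moments of the $H_{0j}$ converge and that their norms (2) satisfy $\limsup(L_N+\ell_N)<\sigma$. Then the spectrum of each self-adjoint polynomial in the $H_j$ converges almost surely, in the Hausdorff metric, to one interval or a point.*

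Some tuples $x$ have no matrix approximations at all [9]. Since approximability passes to limits, $x+\sigma s$ then has none for small $\sigma$. By (a), this obstruction has disappeared once $\sigma>L+\ell$.

The proof has two parts. First we find a closed formula for the conditional expectation of the deterministic term given $y$, extending Biane's kernel [4] to several variables. Then we switch on $x$ slowly and project repeatedly onto the moving algebra, as in adiabatic transport [10]. The formula gives the estimate that makes this transport unitary. The idea of replacing a pointwise Lipschitz condition by an energy estimate comes from DiPerna and Lions [11]. The estimate we need is essentially Dabrowski's Lipschitz condition on conjugate variables [12].

We begin with some definitions. Rescale so that $\sigma=1$ and $L+\ell<1$. Constants $C$ depend only on $d$ and on an upper bound, smaller than 1, for $L+\ell$. Put
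$$\theta=\frac{L}{1-\ell}\le L+\ell,\qquad \beta^2=\frac{\theta^2}{1-\theta^2}.$$
Let $\mathcal A=W^*(x)$ and $M=W^*(x,s)$. We identify elements of $M$ with vectors of $L^2(M)$, and write $\Omega$ for the vector $1$. Hilbert space norms are written $\|\cdot\|_2$ and operator norms $\|\cdot\|$.

We use the Fock representation [13]
$$L^2(M)=\bigoplus_{n\ge0}L^2(\mathcal A)\otimes\big(\mathbb C^d\otimes L^2(\mathcal A)\big)^{\otimes n}.$$
The number operator $\mathcal N$ equals $n$ on the $n$th level. With $\lambda_j\zeta=1\otimes e_j\otimes\zeta$ we have
$$s_j=\lambda_j+\lambda_j^*,\qquad \lambda_j^*a\lambda_k=\delta_{jk}\tau(a)\quad(a\in\mathcal A).$$
The elementary tensor $a_0\lambda_{j_1}a_1\cdots\lambda_{j_n}a_n\Omega$ is the following element of $M$:
$$\sum_{k=0}^n a_0\lambda_{j_1}\cdots\lambda_{j_k}\,a_k\,\lambda^*_{j_{k+1}}\cdots\lambda^*_{j_n}a_n. \tag{3}$$
Taking adjoints in $M$ reverses tensors. Let $\mathcal D$ be the span of the elementary tensors.

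Let $\partial_j:L^2(M)\to L^2(M)\otimes L^2(M)$ be the closed operator that sums over all cuts of a tensor at a letter $e_j$. Write $\partial=(\partial_j)$ and $\partial^n=(1\otimes\partial^{n-1})\partial$. Then
$$\partial^*\partial=\mathcal N,\qquad \sum_n\varepsilon^{2n}\|\partial^nF\|_2^2=\langle F,(1+\varepsilon^2)^{\mathcal N}F\rangle. \tag{4}$$
Let $\mathcal V$ be the domain of $\partial$, with $\|F\|_{\mathcal V}^2=\|F\|_2^2+\|\partial F\|_2^2$.

The following facts are standard [13–15]. The space $\mathcal V\cap M$ is a \*-algebra. On it $\partial_j$ is a derivation that vanishes on $\mathcal A$ and satisfies $\partial_js_k=\delta_{jk}1\otimes1$. The chain rule holds for $C^1$ functions of a self-adjoint element, with the difference quotient in place of the derivative. For polynomials $f,h$ in $x$ and $s$,
$$\partial_j^*(f\otimes h)=fs_jh-(\mathrm{id}\otimes\tau)(\partial_jf)\,h-f\,(\tau\otimes\mathrm{id})(\partial_jh). \tag{5}$$
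For $0<r<1$, the map $r^{\mathcal N}$ is normal, unital and completely positive on $M$, and $\partial r^{\mathcal N}=r(r^{\mathcal N}\otimes r^{\mathcal N})\partial$.

Let $\mathcal Y=W^*(y)$, $\mathcal H=L^2(\mathcal Y)$ and $\mathcal T=\mathcal Y\bar\otimes\mathcal Y^{\rm op}$. Let $E$ be the projection onto $\mathcal H$, which on $M$ is the conditional expectation onto $\mathcal Y$. Put $E^\perp=1-E$. We call $f\in\mathcal Y\cap\mathcal V$ *Lipschitz* if every $\partial_jf$ lies in $\mathcal T$. Its Lipschitz constant is $\max_j\|\partial_jf\|$.

Now put $\omega_j=x_j+\lambda_j$. The relation
$$\lambda_j^*a\,\omega_k=\lambda_j^*ax_k+\delta_{jk}\tau(a)$$
shows that $\lambda_j^*a$ preserves the span of the vectors $\omega_{j_1}\cdots\omega_{j_n}\Omega$ and lowers their degree. Since $y_j=\omega_j+\lambda_j^*$, this span consists of the polynomials in $y$. Thus $\mathcal H$ is invariant under $\omega_j$ and under every $\lambda_j^*a$. It follows that
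$$E(a\lambda_jG)=\big(E[a]\,\omega_j-E[ax_j]\big)EG,\qquad G\in L^2(M). \tag{6}$$
It also follows that stripping an initial block from the tensors preserves $\mathcal H$. By taking adjoints, so does stripping a final block. In particular $\partial_j$ maps $\mathcal H\cap\mathcal V$ into $\mathcal H\otimes\mathcal H$.

Define
$$v_j=E[x_j],\qquad p_j=y_j+v_j,\qquad Q=1+\sum p_jv_j-E\Big[\sum x_j^2\Big].$$
For $a\in\mathcal A$, let $\bar a$ be the corresponding element of $\mathcal A^{\rm op}$. We omit the tensor signs in $\mathcal Y\otimes\mathcal A^{\rm op}$. By $\omega_j^*$ we mean the adjoint of $\omega_j|_{\mathcal H}$. Thus, on $\mathcal H$,
$$\omega_j^*=v_j+\lambda_j^*,\qquad p_j=\omega_j+\omega_j^*.$$

**Lemma 1.** *The inverse*
$$K=\Big(Q-\sum p_j\bar x_j+\sum\bar x_j^2\Big)^{-1}$$
*exists, and $1/9\le K\le(1-L-\ell)^{-2}$. For $a\in\mathcal A$ and $F\in\mathcal H$,*
$$E[a]=(\mathrm{id}\otimes\tau)(K\bar a),\qquad \|E_{\mathcal A}F\|\le C\|F\|_2, \tag{7}$$
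*where $E_{\mathcal A}$ is the projection onto level zero. Furthermore,*
$$\sum_j(\theta^2\omega_j^*-\bar x_j)^*(\theta^2\omega_j^*-\bar x_j)\le\theta^2K^{-1}. \tag{8}$$

*Proof.* Let $P_\Omega$ be the projection onto $\Omega$, and put
$$\Xi^a=P_\Omega a+\sum_j(\omega_j\lambda_j^*a-\lambda_j^*x_ja)-\tau(a).$$
Then $\Xi^a\Omega=0$, and
$$\Xi^a\lambda_k=\tau(a)x_k-\tau(x_ka),\qquad \Xi^ax_k=\Xi^{ax_k}+\tau(ax_k)-\tau(a)x_k.$$
Hence $\Xi^a\omega_k=\Xi^{ax_k}$, and every $\Xi^a$ vanishes on $\mathcal H$. For $a=1$ this says
$$1=P_\Omega+\sum\omega_j\lambda_j^*-\sum\lambda_j^*x_j\quad\text{on }\mathcal H. \tag{9}$$
The adjoint of (6) gives $\lambda_j^*x_j=\omega_j^*v_j-E[x_j^2]$ on $\mathcal H$. Substituting in (9), we obtain
$$Q=P_\Omega+\sum\omega_j\omega_j^*. \tag{10}$$
We have $P_\Omega+\sum\lambda_j\lambda_j^*\le1$ and $\|\sum\lambda_j^*x_j\|=\ell$. For a unit vector $g\in\mathcal H$, (9) and Cauchy–Schwarz therefore give $1\le\langle g,Qg\rangle^{1/2}+\ell$. So $Q\ge(1-\ell)^2$.

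Consider the row operator
$$W=[\,\Omega,\ \omega_1-\bar x_1,\dots,\omega_d-\bar x_d\,]$$
from $(\mathbb C\oplus\mathcal H^d)\otimes L^2(\mathcal A^{\rm op})$ to $\mathcal H\otimes L^2(\mathcal A^{\rm op})$. By (10), $WW^*$ is the operator to be inverted. We have $\|W\|\le1+2L$ and $\|W^*g\|_2\ge(1-\ell-L)\|g\|_2$. This proves the bounds on $K$.

The operator $W$ is also injective. If $W(c,f)=0$, applying $\lambda_j^*$ gives
$$f_j=-\sum_k\lambda_j^*x_kf_k+\lambda_j^*\sum_k\bar x_kf_k.$$
The operator matrix $(\lambda_j^*x_k)$ has norm $\ell$, so $\|f\|_2\le(\ell+L)\|f\|_2$. Hence $f=0$, and then $c=0$. Thus $W$ is invertible and $W^*KW=1$.

Let $F=f(\omega)\Omega$ for a polynomial $f$, so that $E_{\mathcal A}F=f(x)$. By telescoping, $F\otimes\zeta-\Omega\otimes\overline{f(x)}\zeta$ lies in the range of the last $d$ entries of $W$. Consequently
$$\langle\Omega\otimes\zeta',K(F\otimes\zeta)\rangle=\langle\zeta',\overline{E_{\mathcal A}F}\,\zeta\rangle.$$
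This gives the bound in (7). Taking $\zeta'=1$ and $\zeta=\bar a$ gives the formula in (7).

Finally, the right side of (8) minus the left side equals
$$\theta^2Q-\theta^4\sum\omega_j\omega_j^*-(1-\theta^2)\sum\bar x_j^2\ \ge\ (1-\theta^2)(\theta^2Q-L^2)\ \ge\ 0.\qquad\square$$

For $d=1$, $K$ is Biane's kernel $|\omega-x|^{-2}$, with $\omega$ the subordination function. Its boundedness has three consequences. The first is an inequality of Haagerup type [16].

**Lemma 2.** *(a) Let $f\in\mathcal H$ have level components $f_n$, and put $f_{\ge n}=\sum_{m\ge n}f_m$. Then $f_n\in M$. It is a sum of $n+1$ operators, each of norm at most $C\|f_{\ge n}\|_2$, and each changing the level by a fixed amount between $-n$ and $n$.*

*(b) The inclusion of $\mathcal H\cap\mathcal V$ in $\mathcal H$ is compact.*

*(c) For $\Lambda,\eta>0$ there is $c>0$ with the following property. If $f=f^*$ has Lipschitz constant at most $\Lambda$ and $\|f\|_2\le c$, then $\|f\|\le2\eta$. Apart from $\Lambda$ and $\eta$, the number $c$ has the same dependence as $C$.*

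*Proof.* (a) Choose an orthonormal basis $(b_\nu)$ of $L^2(\mathcal A)$ inside $\mathcal A$. In the $k$th term of (3), expand all factors except $a_k$ in this basis. That term becomes $\sum_{I,J}A_Im_{IJ}B_J^*$, where $(A_I)$ and $(B_J)$ are families of isometries with orthogonal ranges. Here $m_{IJ}=E_{\mathcal A}f_{IJ}$, and $f_{IJ}\in\mathcal H$ is obtained from $f$ by stripping the initial block $I$ and the final block $J$. By (7), the squared norm of the term is at most
$$\sum\|m_{IJ}\|^2\le C\sum\|f_{IJ}\|_2^2=C\|f_{\ge n}\|_2^2.$$

(b) By (7) and Parseval's identity, $\sum_\nu\|E[b_\nu a]g\|_2^2\le C\|g\|_2^2$ for $a=1,x_1,\dots,x_d$. Iterating (6), we see that $E$ restricted to each level is Hilbert–Schmidt. Also $\|f_{\ge n}\|_2\le n^{-1/2}\|f\|_{\mathcal V}$. These two facts give compactness.

(c) Let $g\in\mathcal H$ with $\|g\|_{\mathcal V}\le1$. The sum of the $g_n$ with $2^k\le n+1<2^{k+1}$ has $L^2$ norm at most $2^{-k/2}$. By (a), its operator norm is at most $C4^k2^{-k/2}$. Its $L^{5/2}$ norm is therefore at most $C2^{-k/10}$. Summing, we get $\|g\|_{5/2}\le C$.

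We now use De Giorgi's iteration. Let $m(a)$ be the spectral mass of $f$ above $a$, and let $0<h\le1$. Choose a smooth increasing $\phi$ that is $0$ below $a$ and $1$ above $a+h$, with $\phi'\le2/h$. Its difference quotient vanishes when both arguments are below $a$. Thus $\|\partial\phi(f)\|_2^2\le8d\Lambda^2h^{-2}m(a)$. The $L^{5/2}$ bound gives
$$m(a+h)\le C_\Lambda h^{-5/2}m(a)^{5/4}.$$
We may assume $\eta\le1$. The numbers $m_k=m(\eta(2-2^{-k}))$ satisfy $m_{k+1}\le C_{\Lambda,\eta}6^km_k^{5/4}$, and $m_0\le c^2/\eta^2$. For small $c$ they tend to zero, so $f\le2\eta$. The same argument applies to $-f$. $\square$

Next we differentiate (7). Call $x$ *regular* if the $v_j$ and $E[\sum x_j^2]$ belong to $\mathcal V$. Lemma 4 will show that this is automatic.

**Lemma 3.** *Suppose that $x$ is regular.*

*(a) The matrix $(\partial_kv_j)$ belongs to $M_d(\mathcal T)$ and has norm at most $\beta^2$.*

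*(b) If $F\in\mathcal H\cap\mathcal V$ and $Z\in\mathcal H^\perp\cap\mathcal V$, then*
$$|\langle\partial Z,\partial F\rangle|\le\beta\|Z\|_2\|\partial F\|_2. \tag{11}$$

*(c) There is $\varepsilon_0>0$ such that $\|e^{\varepsilon_0\mathcal N}EY\|_2\le C_Y$ for every $Y\in\mathcal D$. Here $\varepsilon_0$ has the same dependence as $C$, and $C_Y$ depends in addition on $Y$.*

*Proof.* (a) Let $K^L$ and $K^R$ be left and right multiplication by $K$ on $\mathcal H\otimes\mathcal H\otimes L^2(\mathcal A^{\rm op})$. Here $K^L$ uses the first copy of $\mathcal H$ and $K^R$ the second. These operators commute. Write $\langle a|$ for pairing the last factor with $a$. Put $a_0=1$ and $a_j=-\bar x_j$, and define
$$\Gamma_{\mu\nu}=\langle a_\mu|K^LK^R|a_\nu\rangle\in\mathcal T,\qquad V_{jk}=\Gamma_{jk}-\Gamma_{j0}\Gamma_{00}^{-1}\Gamma_{0k}.$$
The inverse exists because $\Gamma_{00}\ge1/81$. We claim that $\|V\|\le\theta^2$.

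Given $z\in(\mathcal H\otimes\mathcal H)^d$, put
$$z_0=-\Gamma_{00}^{-1}\sum_{k\ge1}\Gamma_{0k}z_k,\qquad \Delta=\sum_{\mu\ge0} z_\mu\otimes a_\mu,\qquad F=K^LK^R\Delta.$$
Then $\langle1|F=0$, and therefore
$$(Vz)_j=\langle1|(\theta^2\omega_j^*-\bar x_j)F,$$
where $\omega_j^*$ acts on the first copy of $\mathcal H$. By (7), $\langle1|K^R|1\rangle=1$. Cauchy–Schwarz then gives $\|\langle1|G\|_2^2\le\langle G,(K^R)^{-1}G\rangle$ for every $G$. Since $K^R$ commutes with $\theta^2\omega_j^*-\bar x_j$, (8) yields
$$\|Vz\|_2^2\le\theta^2\langle F,(K^LK^R)^{-1}F\rangle=\theta^2\langle F,\Delta\rangle=\theta^2\langle Vz,z\rangle.$$
This proves the claim.

By regularity, $Q$ and the $p_j$ belong to $\mathcal V\cap M$. We may differentiate the series $K=\frac19\sum_n(1-K^{-1}/9)^n$ term by term, obtaining
$$\partial_kK=-K^LK^R\Big(\partial_kQ\otimes1-\sum_j\partial_kp_j\otimes\bar x_j\Big).$$
Use this in (7), with $a=1$ and with $a=x_j$. The result is
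$$\partial_kQ=-\Gamma_{00}^{-1}\sum_j\Gamma_{0j}\partial_kp_j,\qquad \partial v=V\partial p. \tag{12}$$
Since $\partial p=1+\partial v$, we have $\partial p=(1-V)^{-1}$ and $\partial v=V(1-V)^{-1}$. This proves (a).

(b) Let $U_j$ be finite sums of tensors $f\otimes h$ of polynomials in $y$. Put
$$X=\sum_j\sum f(x_j-v_j)h.$$
Then $X\perp\mathcal H$. Since $s_j=y_j-x_j$, (5) gives $E^\perp\partial^*U=-X$. Hence $\|X\|_2^2=-\langle\partial X,U\rangle$.

When the derivative falls on $f$ or $h$, one tensor factor is orthogonal to $\mathcal H$, so the term does not contribute. What remains is
$$\|X\|_2^2=\sum_{j,k}\langle U_j\,\partial_kv_j,U_k\rangle\le\beta^2\|U\|_2^2.$$
Thus $|\langle\partial Z,U\rangle|\le\beta\|Z\|_2\|U\|_2$. Now let $U$ tend to $\partial F$.

(c) Write $g=(Q,p_1,\dots,p_d)$. Let $\mathcal Y$ act on the first factor of
$$\mathcal F=\bigoplus_{n\ge0}\mathcal H\otimes(\mathbb C^d\otimes\mathcal H)^{\otimes n}=\mathcal H\oplus(\mathcal H\otimes\mathbb C^d\otimes\mathcal F).$$
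The formulas for $\partial g$ found in (a) involve three inversions, those giving $K$, $\Gamma_{00}^{-1}$ and $(1-V)^{-1}$. Each is a geometric series whose ratio has norm bounded away from 1.

In $K^R$, replace $g$ by any tuple $G$ of operators on $\mathcal F$ with $\max_\mu\|G_\mu-g_\mu\|\le\eta$. Leave $K^L$ unchanged. For small $\eta$, all three series still converge uniformly in $G$. The expression for $\partial_kg_\mu$ thus becomes a bounded uniform limit of finite sums
$$\sum_ic_i\otimes P_i(G)^{\rm op}\in\mathcal Y\otimes_{\min}B(\mathcal F)^{\rm op},$$
with $c_i\in\mathcal Y$ and $P_i$ polynomials.

Such a sum defines the operator $\zeta\mapsto\sum_ic_i\otimes e_k\otimes P_i(G)\zeta$ on $\mathcal F$. This operator has no larger norm than the sum, because its squared norm is $\|\sum\tau(c_i^*c_{i'})P_i(G)^*P_{i'}(G)\|$. Take the limit, sum over $k$, and call the result $R_\mu(G)$. The map $R$ is holomorphic and bounded by $C$ on the $\eta$-ball, so it is Lipschitz on the $\eta/2$-ball. For small $\varepsilon>0$, the contraction principle therefore solves
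$$G=g+\varepsilon R(G)$$
in that smaller ball. Both $\eta$ and $\varepsilon$ have the same dependence as $C$.

We claim that for every polynomial $P$, the derivative $\partial^nP(g)$ exists, and $\varepsilon^n\partial^nP(g)$ is the $n$th component of $P(G)\Omega$. For $n=0$ this is clear. For the induction step use
$$P(G)-P(g)=\varepsilon\sum_{P=P'G_\mu P''}P'(g)R_\mu(G)P''(G).$$
By the induction hypothesis, the $n$th component is $\varepsilon^n$ times the $L^2$ limit of sums of terms
$$P'(g)c_i\otimes e_k\otimes\partial^{n-1}\big((P_iP'')(g)\big).$$
Without $\partial^{n-1}$, these sums converge to $\partial P(g)$ by the Leibniz rule. The claim follows because $1\otimes\partial^{n-1}$ is closed.

By (7), $E[a]$ is also the value at $g$ of a uniform limit of polynomials on the ball. Closedness and (4) give
$$\|e^{2\varepsilon_0\mathcal N}E[a]\|_2\le C\|a\|,\qquad e^{4\varepsilon_0}=1+\varepsilon^2.$$
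By Lemma 2(a), left multiplication by $E[a]$ is bounded on the domain of $e^{\varepsilon_0\mathcal N}$, with norm at most $C\|a\|\sum_n(n+1)e^{-\varepsilon_0n}$. The operator $\omega_j$ is bounded there too. Iterating (6) proves (c). $\square$

We can now switch on the deterministic term. For $0\le t\le1$ put $y_t=tx+s$, keeping $\mathcal A$ fixed, and attach the subscript $t$ to the objects above. The lemmas hold with constants uniform in $t$. Since $\theta_t\le t\theta$, we have $\beta_t\le t\beta$.

**Lemma 4.** *For every $t\in[0,1]$ the tuple $tx$ is regular. The projections $E_t$ are strongly continuous in $t$ and bounded on $\mathcal V$. They satisfy*
$$\|E_{t'}^\perp F\|_2\le C|t'-t|\,\|F\|_{\mathcal V},\qquad F\in\mathcal H_t\cap\mathcal V. \tag{13}$$
*The polynomials in $y_t$ are dense in $\mathcal H_t\cap\mathcal V$ for the norm of $\mathcal V$.*

*Proof.* We have $r^{\mathcal N}f(tx+\lambda)\Omega=f(tx+r\lambda)\Omega$. So for $0<r<1$, the operator $r^{\mathcal N}$ maps the polynomials in $y_t$ onto those in $y_{t/r}$, and maps $\mathcal H_t$ into $\mathcal H_{t/r}$. For $a\in\mathcal A$ and $F=E_ta$, it follows that
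$$\|E_{t/r}a\|_2^2\ge2\,\mathrm{Re}\langle a,r^{\mathcal N}F\rangle-\|r^{\mathcal N}F\|_2^2=\|E_ta\|_2^2+\langle F,(1-r^{2\mathcal N})F\rangle.$$
Thus $\|E_ta\|_2^2$ increases with $t$. Wherever it is differentiable, Fatou's lemma gives $E_ta\in\mathcal V$. Hence $tx$ is regular for almost every $t$.

Take such a $t>0$, and let $Y\in\mathcal D$. Put $F=E_tY$, $Z=Y-F$ and $t'=te^\varepsilon$, with $0<\varepsilon\le\varepsilon_0/2$. By Lemma 3(c), both $F$ and $Z$ lie in the domain of $e^{\varepsilon_0\mathcal N}$. We have $e^{-\varepsilon\mathcal N}F\in\mathcal H_{t'}$ and $e^{\varepsilon\mathcal N}Z\perp\mathcal H_{t'}$. Moreover, uniformly in $t$,
$$Y=e^{-\varepsilon\mathcal N}F+e^{\varepsilon\mathcal N}Z+\varepsilon\mathcal N(F-Z)+O(\varepsilon^2). \tag{14}$$
So $\|E_{t'}Y-E_tY\|_2\le C_Y\varepsilon$. The regular values are dense, and therefore $E_tY$ is locally Lipschitz on all of $(0,1]$. The uniform bound of Lemma 3(c) now passes to every $t\in(0,1]$, which proves regularity there.

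At $t=0$ regularity is trivial. As $t\to0$, the definitions give $K_t\to1$ in norm, so $E_t[a]\to\tau(a)$ in norm. Equation (6) then gives strong continuity at $0$.

From (14) we also obtain
$$\|E_{t'}^\perp Y\|_2^2=\|Z\|_2^2+2\varepsilon\,\mathrm{Re}\langle\partial Z,\partial F\rangle+O(\varepsilon^2).$$
Apply (11) to $\|\partial F\|_2^2=\langle\partial Y,\partial F\rangle-\langle\partial Z,\partial F\rangle$. This gives $\|\partial F\|_2\le\|\partial Y\|_2+\beta\|Y\|_2$, so $E_t$ is bounded on $\mathcal V$. Using (11) again, with $\beta_t\le t\beta$, we see that $t\mapsto\|E_t^\perp Y\|_2$ has Lipschitz constant $C\|Y\|_{\mathcal V}$. Since $\mathcal D$ is dense in $\mathcal V$, this proves (13).

Finally, let $F\in\mathcal H_t\cap\mathcal V$. The operator $r^{\mathcal N}:L^2(M)\to\mathcal V$ has norm at most $C(1-r)^{-1/2}$. So $r^{\mathcal N}E_{rt}F$ is a limit in $\mathcal V$ of polynomials in $y_t$. By (13), it differs from $r^{\mathcal N}F$ by $O(\sqrt{1-r})$ in $\mathcal V$. Let $r\to1$. $\square$

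For $0\le t\le1$, define the repeated projection
$$\Pi_m(t)=E_tE_{\lfloor mt\rfloor/m}\cdots E_{1/m}:\mathcal H_0\to\mathcal H_t.$$
For $G\in\mathcal H_0$ and a polynomial $P$, telescoping gives
$$\langle\Pi_m(t)G,P(y_t)\rangle=\langle G,P(s)\rangle+\int_0^t\Big\langle\Pi_m\Big(\frac{\lfloor mu\rfloor}m\Big)G,\ \frac d{du}P(y_u)\Big\rangle\,du. \tag{15}$$
These functions of $t$ are uniformly Lipschitz. By the Arzelà–Ascoli theorem there is one subsequence along which $\Pi_m(t)$ converges weakly for every $t$. Call the limit $\alpha_t$.

**Lemma 5.** *The operator $\alpha_t:\mathcal H_0\to\mathcal H_t$ is unitary and depends strongly continuously on $t$. It and its inverse are bounded by $C$ for the norm of $\mathcal V$. It restricts to a trace-preserving \*-isomorphism $\mathcal Y_0\to\mathcal Y_t$.*

*Proof.* For $0<\delta<1$ and $G\in L^2(M)$, put
$$e_t(G)=\max_{F\in\mathcal H_t\cap\mathcal V}\big(2\,\mathrm{Re}\langle G,F\rangle-\|F\|_2^2-\delta\|F\|_{\mathcal V}^2\big).$$
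This depends only on $E_tG$. The maximizer $F$ satisfies
$$e_t(G)=\langle F,G\rangle,\qquad \|G\|_2^2-e_t(G)=\|G-F\|_2^2+\delta\|F\|_{\mathcal V}^2. \tag{16}$$
For $Y\in\mathcal V$, the Euler equation tested against $E_tY$ gives
$$\langle Y,F\rangle+\delta\langle Y,F\rangle_{\mathcal V}=\langle E_tY,G\rangle+\delta\langle\partial E_t^\perp Y,\partial F\rangle. \tag{17}$$

Let $G\in\mathcal H_t$, and let $F,F'$ be the maximizers at $t,t'$. Use (17) at $t$ with $Y=F'$, and at $t'$ with $Y=F$. The two left sides have the same real part. Subtracting and using (11) and (13), we get
$$|e_{t'}(G)-e_t(G)|\le C|t'-t|\big(\|E_{t'}^\perp G\|_2\|F\|_{\mathcal V}+\delta\|F\|_{\mathcal V}\|F'\|_{\mathcal V}\big). \tag{18}$$

Now let $t_0,\dots,t_n$ be increasing or decreasing, with steps $h_k\le h$. Start from a unit vector $G_0\in\mathcal H_{t_0}$, and put
$$G_{k+1}=E_{t_{k+1}}G_k,\qquad l_k=\|G_k-G_{k+1}\|_2,\qquad q_k=1-e_{t_k}(G_k).$$
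By (16) and (18),
$$q_{k+1}\le q_k+Ch_k(q_k+q_{k+1})+C\delta^{-1/2}h_kl_k.$$
Since $\sum l_k^2\le1$, we have $\sum h_kl_k\le\sqrt h$. For small $h$, Gronwall's inequality gives
$$q_n\le C\big(q_0+\sqrt{h/\delta}\,\big).$$

Keep the initial and final times fixed, call the latter $t_*$, and let $h\to0$. Let $G$ be a weak limit of the vectors $G_n$. For fixed $\delta$ the maximizers are bounded in $\mathcal V$, so by Lemma 2(b) they are precompact in $L^2$. Therefore
$$1-e_{t_*}(G)\le Cq_0.$$
As $\delta\to0$ we have $q_0\to0$. Hence $\|G\|_2=1$. If $G_0\in\mathcal V$, then $q_0\le\delta\|G_0\|_{\mathcal V}^2$, and (16) gives $\|G\|_{\mathcal V}\le C\|G_0\|_{\mathcal V}$.

This argument applies both to $\Pi_m(t)$ and to its adjoint, which is the reversed product. So $\alpha_t$ and $\alpha_t^*$ are isometric, and both are bounded on $\mathcal V$. Equation (15) and the continuity of $E_t$ make $\alpha_t$ weakly continuous in $t$, hence strongly continuous.

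Products of conditional expectations are unital, completely positive and trace-preserving, and $\alpha_t$ inherits these properties. The two sides of the Schwarz inequality $\alpha_t(f^*f)\ge\alpha_t(f)^*\alpha_t(f)$ have the same trace, so they are equal. Thus $\alpha_t$ is multiplicative. The same holds for its inverse $\alpha_t^*$. $\square$

It remains to pass from the von Neumann algebras to the C\*-algebras.

**Proof of the isomorphism in the Theorem.** We first show that $\alpha_t$ and its inverse preserve Lipschitz elements. Put $b(t)=\alpha_t^{-1}(y_t)$ and $J(t)=(\partial_kb_j(t))_{jk}$. For $f\in\mathcal H_t\cap\mathcal V$, with $\partial f$ written as a row,
$$\partial(\alpha_t^{-1}f)=(\alpha_t^{-1}\otimes\alpha_t^{-1})(\partial f)\,J(t). \tag{19}$$
For polynomials this is the Leibniz rule. It extends, as an identity in $L^1(\mathcal T_0)^d$, by the density statement of Lemma 4.

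Pass to the limit in (15), using the strong continuity of $E_t$. This gives
$$b_j(t)=s_j+\int_0^t\alpha_u^{-1}(E_ux_j)\,du.$$
By Lemma 3(a), the matrix $(\partial_kE_ux_j)$ has norm at most $\beta_u^2/u\le\beta^2$. So the integral converges in $\mathcal V$. Apply $\partial$ and use (19). For every column $\zeta\in\mathcal T_0^d$ and $t<t'$ we find
$$\|(J(t')-J(t))\zeta\|_2\le\beta^2\int_t^{t'}\|J(u)\zeta\|_2\,du.$$
Since $J(0)=1$, it follows that
$$e^{-\beta^2}\|\zeta\|_2\le\|J(t)\zeta\|_2\le e^{\beta^2}\|\zeta\|_2.$$
Thus $J(t)$ is bounded and bounded below. It is therefore invertible in the finite algebra $M_d(\mathcal T_0)$. By (19), $\alpha_t^{\pm1}$ increase Lipschitz constants by at most a factor $C$.

Next we show that every self-adjoint Lipschitz $f\in\mathcal Y_t$ lies in $C^*(y_t)$. For $0<r<1$ put
$$f_r=r^{\mathcal N}\alpha_{rt}\alpha_t^{-1}f.$$
By Lemma 2(a), $r^{\mathcal N}$ is bounded from $\mathcal H_{rt}$ to $M$ with its operator norm. It sends polynomials in $y_{rt}$ to polynomials in $y_t$. Hence $f_r\in C^*(y_t)$. The $f_r$ are self-adjoint, have uniformly bounded Lipschitz constants, and converge to $f$ in $L^2$ as $r\to1$. By Lemma 2(c) they converge in norm.

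Consequently $\alpha_1(s_j)\in C^*(y)$ and $\alpha_1^{-1}(y_j)\in C^*(s)$ for every $j$. So $\alpha_1$ maps $C^*(s)$ onto $C^*(y)$. $\square$

**Proof of the Corollary.** (a) The algebra $W^*(s)$ is the von Neumann algebra of the free group [3]. The algebra $C^*(s)$ embeds in the reduced C\*-algebra of that group, which has no projections other than $0$ and $1$ [17]. A spectral gap would produce another projection. For the last assertion, approximate $\alpha_1^{-1}(y_j)$ in norm by self-adjoint polynomials in $s$. Evaluate these on GUE matrices, whose polynomials converge in trace and in norm [18], and take a diagonal sequence.

(b) Let $y^N=H_0+\sigma s$, with $s$ free from the $N\times N$ matrices, and let $y$ be its limit in moments. By (a), the spectrum of $P(y)$ is an interval or a point. Call it $I$.

Let $\phi$ be a smooth real function vanishing on $I$. The elements $\phi(P(y^N))$ have uniformly bounded Lipschitz constants and tend to zero in $L^2$. Lemma 2(c) applies uniformly for large $N$, so they tend to zero in norm. Thus the spectrum of $P(y^N)$ eventually lies in any given neighborhood of $I$.

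We now use Theorem 1.1 of Belinschi and Capitaine [19]. For uniformly bounded deterministic matrices, it says that a compact interval staying a positive distance from the spectrum of $P(y^N)$ almost surely contains no eigenvalue of $P(H)$ for large $N$. Since $\|P(H)\|$ is almost surely bounded, there are no outliers. By asymptotic freeness, the eigenvalue distribution of $P(H)$ converges almost surely to a measure with support $I$. Together these facts give Hausdorff convergence. $\square$

Let us finally return to Zee's two levels, which prove the converse part of the Theorem. Take $x_2=\dots=x_d=0$. Let $x_1$ have two levels a distance $D$ apart, with weights $w$ and $1-w$. By Biane's criterion [4], $y_1$ has a gap if
$$\frac1{\sigma^2}>\min_{0<u<D}\Big(\frac w{u^2}+\frac{1-w}{(D-u)^2}\Big)=\frac{\big(w^{1/3}+(1-w)^{1/3}\big)^3}{D^2}.$$
For any $\sigma<D$ this holds when $w$ is small enough. Then $C^*(y)$ contains a nontrivial projection and is not isomorphic to $C^*(s)$.

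With the levels at $\pm1$ we have $L=\ell=1$ and $D=2$. This forces $a+b\ge2$. With the light level at $1$ and the heavy level at $0$, we have $L=D=1$ and $\ell=\sqrt w\to0$. This forces $a\ge1$. The proof of the Theorem is complete.

The threshold is optimal as a uniform statement about C\*-algebras, but a particular $x$ may be erased sooner. For two equally weighted levels $\pm1$, the gap closes already at $\sigma=1$. We have not determined the transition point of an individual tuple when $d\ge2$, or the optimal threshold for the von Neumann algebra alone.
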